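# How Much Privacy Does Projection Add? A Sharp Asymptotic Threshold for Record-Level Release of Cosine Gram Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturb-then-project mechanisms publish the cosine Gram matrix of $n$ embeddings by adding Gaussian noise and returning the nearest correlation matrix. Their privacy is certified by post-processing, which gives the projection no credit. We determine, up to absolute constants, how far this certificate can be improved for the exact Frobenius projection as $n\to\infty$. Fix the Gaussian differential privacy (GDP) parameter $\mu$ of the noisy matrix. Under record-level replacement, the worst-case GDP parameter of the projected matrix, allowing an additive $o(1)$ in testing probabilities, is $\Theta\big(\sqrt{(\mu^2-4)_+}\big)$. For $\mu\le2$ the release is therefore $(0,o(1))$-DP, uniformly over datasets and embedding dimensions. With the calibration of ScoreShield, this covers every fixed $\varepsilon\le2\sqrt{2\log(2/\delta)}$, and in that range no test about an individual record asymptotically beats guessing. One explicit pair of datasets shows that the threshold and the order of growth above it are optimal. Under Gram adjacency of radius $o(\sqrt n)$, a rank-two example shows that the projection adds no asymptotic privacy.

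## 1 Introduction

Clustering, de-duplication and verification can all be run on a matrix of pairwise cosine similarities. ScoreShield (Razeghi & Rahimi, 2026), following Cohen-Addad et al. (2024), releases this matrix by adding Gaussian noise and projecting onto the set of correlation matrices, called the elliptope. Its utility analysis uses the geometry of the elliptope. Its privacy theorem (Theorem 3.4 there) does not: the output is assigned the guarantee of the noisy matrix.

The projection is far from injective, however, and an adversary who sees only the output may learn much less than that guarantee allows. We ask how much less, in the worst case over adjacent datasets.

**Main Contributions.** All results concern the exact projection, with $n\to\infty$ and a fixed ratio $\mu$ of sensitivity to noise level.

1. **A Stronger Privacy Guarantee:** Under record-level adjacency, the release is asymptotically $\mu\sqrt{q(\mu^2/4)}$-GDP, where $q<1$ is the Bayes overlap of $\mathbb Z_2$ synchronization. This parameter is zero for $\mu\le2$ (Theorem 3.1).
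2. **A Matching Lower Bound:** For $\mu>2$, one pair of rank-one datasets forces the parameter to be at least $\max\{\sqrt{(\mu-2)/(2\mu)},\ \mu-40\}$. The two bounds agree up to an absolute constant factor (Theorem 3.2).
3. **No Gain under Gram Adjacency:** For a Gram radius $o(\sqrt n)$ and embedding dimension at least two, the asymptotic parameter is exactly $\mu$ (Theorem 3.4).

**Positioning.** To our knowledge, post-processing was the only privacy bound available for this mechanism. Our upper bound assumes nothing about the rank, spectrum or distribution of the data.

**Notation.** The space $\mathsf S^n$ of symmetric matrices carries the Frobenius inner product. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm of a linear map. The standard basis of $\mathbb R^n$ is $u_1,\dots,u_n$. We put $a\odot b=(ab^\top+ba^\top)/\sqrt2$, so that $\|a\odot b\|_F^2=\|a\|^2\|b\|^2+\langle a,b\rangle^2$. A vector $h$ is *flat* if $\|h\|_\infty\le n^{-1/2}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $C$ depend only on $\mu$, and "with high probability" means with probability $1-o(1)$.

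**Related Work.** Analyses of projected or truncated Gaussian matrix releases usually obtain privacy by post-processing (Mangoubi & Vishnoi, 2022; Cohen-Addad et al., 2024). S. Hu et al. (2024) show that restricting Gaussian outputs to a box improves data-dependent guarantees. Y. Hu et al. (2026) obtain amplification from random projections. Our projection is deterministic, and our guarantee is worst-case. The closest work in aim is Yun & Dudeja (2025), who compute the sharp asymptotic GDP loss of the exponential mechanism for fixed-rank PCA on a given sequence of datasets. Our Definition 2.1 is a worst-case version of theirs.

*Synchronization:* The value $\mu=2$ corresponds to the recovery threshold of $\mathbb Z_2$ synchronization (Deshpande et al., 2015; Lelarge & Miolane, 2019). Semidefinite programming attains that threshold (Montanari & Sen, 2016), and Javanmard et al. (2016) predict its error by the cavity method. Non-recovery does not imply privacy. Those results concern an observer who knows none of the records, whereas a privacy adversary may know all but one. Such an adversary has a constant advantage against the noisy matrix for every $\mu>0$.

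## 2 Preliminaries

**Setup.** A dataset is a matrix $E$ with $n$ unit-norm rows. The embedding dimension is arbitrary and may vary with $n$. The Gram matrix $S=EE^\top$ lies in
$$\mathcal C=\{X\in\mathsf S^n:X\succeq0,\ X_{jj}=1\text{ for all }j\}.$$
Let $\Xi$ be a standard Gaussian element of $\mathsf S^n$, with variance $1$ on the diagonal and $1/2$ off it. We study
$$\widehat S=\mathsf{proj}_{\mathcal C}(S+\sigma\Xi),\qquad \sigma=\Delta/\mu .$$
This is Algorithm 2 of Razeghi & Rahimi, since the projection ignores the antisymmetric part of their noise. We consider both of their adjacency relations.

- **(R) Record-level:** one row of $E$ is replaced, and $\Delta=2\sqrt{2(n-1)}$.
- **(O) Gram:** $\|S-S'\|_F\le\Delta_{\mathsf G}$, and $\Delta=\Delta_{\mathsf G}$.

Their calibration is $\mu=\varepsilon/\sqrt{2\log(2/\delta)}$. We use it only to translate parameters, since it does not yield $(\varepsilon,\delta)$-DP when $\varepsilon$ is large (Balle & Wang, 2018).

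**Differential Privacy.** Let $\Psi_\nu(p)=\Phi(\Phi^{-1}(p)+\nu)$ for $p\in[0,1]$.

**Definition 2.1 (Asymptotic GDP).** Mechanisms $\mathcal M_n$ are *asymptotically $\nu$-GDP* if there are $\eta_n\to0$ such that
$$\mathbb Ef(\mathcal M_n(E'))\le\Psi_\nu\big(\mathbb Ef(\mathcal M_n(E))\big)+\eta_n$$
for all adjacent $E,E'$ and all measurable $f$ with values in $[0,1]$. We write $\nu_{\rm R}(\mu)$ and $\nu_{\rm O}(\mu)$ for the least such $\nu\ge0$ for $\widehat S$ under (R) and (O).

With $\eta_n=0$ this is GDP (Dong et al., 2022). Asymptotic $0$-GDP is the same as $(0,o(1))$-DP. The noisy matrix is $\mu$-GDP, so post-processing gives $\nu_{\rm R},\nu_{\rm O}\le\mu$.

**Synchronization Overlap.** For $s>0$, let $q(s)$ be the largest solution of
$$q=\mathbb E\tanh^2(sq+\sqrt{sq}\,\zeta),\qquad\zeta\sim\mathcal N(0,1).$$
The function $x\mapsto\mathbb E\tanh^2(x+\sqrt x\,\zeta)$ is increasing and strictly concave (Deshpande et al., 2015, Sec. 3.2), and equals $x-x^2+O(x^3)$ near zero. Hence $q$ is continuous, nondecreasing and less than $1$. It vanishes exactly for $s\le1$, and $q(s)\sim s-1$ as $s\downarrow1$.

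**Threat Model.** The adversary sees $\widehat S$ to infinite precision and may know both candidate datasets. The noisy matrix and the dual variables of the projection remain with the curator.

## 3 Privacy of the Projected Release

### 3.1 Record-Level Adjacency

**Theorem 3.1 (Privacy Gained by Exact Projection).** For every fixed $\mu>0$ and any embedding dimensions,
$$\nu_{\rm R}(\mu)\le\mu\sqrt{q(\mu^2/4)}.$$

*Proof.* See Appendix B. ∎

**Theorem 3.2 (Limit of the Gain).** For every fixed $\mu>2$ and any embedding dimensions,
$$\nu_{\rm R}(\mu)\ge\max\Big\{\sqrt{\tfrac{\mu-2}{2\mu}},\ \mu-40\Big\}.$$
The bound is witnessed by $n$ identical embeddings and the neighbor in which the first embedding is negated.

*Proof.* See Appendix C. ∎

**Privacy Scaling: Post-Processing vs. Exact Projection.** The ratio $sq(s)/(s-1)$ is bounded on $(1,\infty)$. Using the first lower bound for $\mu\le80$ and the second for $\mu>80$, we obtain, with absolute implied constants,
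$$\boxed{\ \nu_{\rm R}(\mu)=\Theta\Big(\sqrt{(\mu^2-4)_+}\Big).\ }$$
Also, $\nu_{\rm R}(\mu)<\mu$ for every $\mu$, while $\nu_{\rm R}(\mu)/\mu\to1$ as $\mu\to\infty$.

**Proof Idea.** The projection has a positive semidefinite dual slack matrix $Z$. Small perturbations supported on the range of $Z$ leave the output unchanged. Replacing a record shifts the input in a direction $u_i\odot h$ with $h$ flat, and Gaussian integration by parts removes the part of this shift that lies on the range of $Z$. What remains is the component of $h$ in the near-kernel of $Z$.

The elliptope is not rotation invariant, and $Z$ contains $n$ multipliers that depend on the noise, so we do not compute this component directly. We show that $Z\succeq0$ forces the near-kernel to have small dimension. A small subspace containing more than a fraction $q(\mu^2/4)$ of $h$ would then let us beat the Bayes estimator in synchronization.

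**Corollary 3.3 (Consequences for Calibration).** Consider the exact projection under (R) as $n\to\infty$.

1. With ScoreShield's calibration and fixed $(\varepsilon,\delta)$, the release is $(0,o(1))$-DP if and only if $\varepsilon\le2\sqrt{2\log(2/\delta)}$.
2. For $S=xx^\top$ with $x\in\{\pm1\}^n$, the correlation $n^{-2}\mathbb E\langle\widehat S,S\rangle$ tends to zero if $\mu\le2$, and has positive lower limit if $\mu>2$.
3. For every $\nu_0>0$, some $\mu>2$ makes the release asymptotically $\nu_0$-GDP.

*Proof.* See Appendix C.3. ∎

**Adversary Gain.** For $\delta=10^{-5}$, the threshold in part 1 is $\varepsilon\approx9.88$. Below it, consider any verification rule for one record that sees the release and all the other embeddings. Its true and false accept rates differ by $o(1)$. Against the unprojected matrix, the difference reaches $2\Phi(\mu/2)-1$ for the pair in Theorem 3.2, which is about $0.68$ at $\mu=2$.

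Parts 2 and 3 show the cost of accounting by post-processing. For a target $\nu_0\le2$, it prescribes a noise level at which the correlation with rank-one data vanishes. Theorem 3.1 meets the same target asymptotically with positive correlation.

### 3.2 Gram Adjacency

**Theorem 3.4 (No Gain at Small Gram Radius).** Fix $\mu>0$. If $0<\Delta_{\mathsf G}=o(\sqrt n)$ and the embedding dimension is at least two, then $\nu_{\rm O}(\mu)=\mu$.

*Proof.* See Appendix D. ∎

There is also no gain for ScoreShield's clipped score vector, where $\sigma=2/\mu$. If a score changes from $-1$ to $1$, the probability that its released value is positive changes from $\Phi(-\mu/2)$ to $\Phi(\mu/2)$.

## 4 Conclusion

For large collections under record-level adjacency, exact projection onto the elliptope changes the GDP parameter from $\mu$ to order $\sqrt{(\mu^2-4)_+}$. No analysis can improve this order or move the threshold. For score vectors, and asymptotically for Gram radii $o(\sqrt n)$ in dimension at least two, the post-processing bound is already optimal.

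## 5 Limitations and Future Work

We give no rate for the additive error in Definition 2.1, so Theorem 3.1 is not a certificate at a particular $n$. We do not determine the exact value of $\nu_{\rm R}(\mu)$ for $\mu>2$. The proofs use the optimality conditions of the exact projection. They do not cover the averaged alternating-projection solver used in ScoreShield's large experiments.

## Appendix A: Extended Preliminaries

### A.1 Normalization and Convex Geometry

Appendices A–C concern (R). Put
$$\lambda=\frac{\sqrt{2n}}\sigma=\frac\mu2\sqrt{\frac n{n-1}},\qquad W=\sqrt{\frac2n}\,\Xi,\qquad Y=\frac\lambda nS+W,\qquad P=\frac\lambda n\widehat S .$$
Then $W$ is a Gaussian orthogonal ensemble (GOE) matrix with off-diagonal variance $1/n$, and $P=P(Y)$ is the projection of $Y$ onto $(\lambda/n)\mathcal C$. We write $\Pr_S$ and $\mathbb E_S$ when $S$ must be specified. Since $P\succeq0$ has trace $\lambda$, we have $\|P\|_F\le\lambda$ and $\|Pu_j\|^2\le\|P\|P_{jj}\le\lambda^2/n$.

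Slater's condition holds. So a feasible $P$ is the projection if and only if some $D=\operatorname{diag}(d_1,\dots,d_n)$ satisfies (cf. Higham, 2002)
$$Z:=P-Y+D\succeq0,\qquad ZP=0. \tag{1}$$
The diagonal of $ZP=0$ gives
$$d_j=\tfrac n\lambda\big((Y-P)P\big)_{jj}. \tag{2}$$
Thus $D$ and $Z$ are functions of $Y$. The maps $P$ and $Z$ commute with conjugation by signed permutation matrices, which also preserves the law of $W$.

### A.2 Results Used from the Literature

**Gaussian calculus** (Nualart, 2006, Ch. 1). Call a function of $Y$ *regular* if it is locally Lipschitz with polynomially bounded derivative. Let $\nabla=\sqrt{2/n}\,\partial_Y$, the derivative with respect to $\Xi$. For a regular field $U:\mathsf S^n\to\mathsf S^n$, put
$$\nabla_S^*U=\sqrt{n/2}\,\langle Y-\lambda S/n,U\rangle-\operatorname{tr}\nabla U .$$
For regular scalar $f$,
$$\mathbb E_S[f\,\nabla_S^*U]=\mathbb E_S\langle\nabla f,U\rangle,\qquad \mathbb E_S(\nabla_S^*U)^2\le\mathbb E_S\|U\|_F^2+\mathbb E_S\|\nabla U\|_{\rm HS}^2. \tag{3}$$
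We also use the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|_F^2$ and Gaussian concentration for Lipschitz functions.

**Random matrices.** The spectrum of $W$ obeys the semicircle law on $[-2,2]$, and $\|W\|\to2$ in $L^p$ for every $p<\infty$. For a deterministic unit vector $h$ and fixed $\vartheta\ge1$, $\lambda_{\max}(W+\vartheta hh^\top)\to\vartheta+1/\vartheta$ in probability (Benaych-Georges & Nadakuditi, 2011).

**Synchronization.** Let $x$ be uniform on $\{\pm1\}^n$. For $j<k$, observe $A_{jk}=\sqrt{s/n}\,x_jx_k+g_{jk}$, with independent standard normal noise. Let $x'$ be a posterior sample and $\varrho=\langle x,x'\rangle/n$. For all $s>0$ outside a countable set,
$$\varrho^2\to q(s)^2\quad\text{in }L^2 \tag{4}$$
(Lelarge & Miolane, 2019, Theorem 2 and Sec. 2.3 of the arXiv version). The I-MMSE identity (Guo et al., 2005) gives $\frac{d}{ds}\mathsf I(x;A)=\frac n4(1-\mathbb E\varrho^2)$ for the mutual information. The identity also holds conditionally on side information that is independent of $A$ given $x$.

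**Blackwell's theorem** (see Dong et al., 2022). If laws $Q_\pm$ on $\mathbb R$ satisfy $Q_+f\le\Psi_\nu(Q_-f)$ for all tests $f$, then one Markov kernel maps $\mathcal N(\pm\nu/2,1)$ to $Q_\pm$.

## Appendix B: Lemmas and Proof for the Privacy Guarantee

For $0<\alpha\le1$, define
$$K_\alpha=(Z+\alpha I)^{-1},\qquad\Gamma_\alpha=\alpha K_\alpha,\qquad B=1+\lambda+\|W\|,\qquad\omega_j=d_j+B .$$
The matrix $0\preceq\Gamma_\alpha\preceq I$ is a smoothed projector onto the kernel of $Z$, and it increases with $\alpha$. Write $k_j=\|K_\alpha u_j\|^2$, $\bar k=\frac1n\sum_jk_j$, and $q_*=q(\mu^2/4)$.

### B.1 Stability of the Dual Slack

**Lemma B.1 (Derivative Bound).** We have $\omega_j\ge1$, $|d_j|\le B\sqrt n$, and $\omega_jk_j\le3B/\alpha^2$. For fixed $x\in\mathbb R^n$, the map $\Gamma_\alpha x$ is regular, and almost everywhere
$$\|\nabla(\Gamma_\alpha x)\|_{\rm HS}^2\le C\alpha^2\sum_j(\bar k+\omega_jk_j)(K_\alpha x)_j^2. \tag{5}$$

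*Proof.* Let $N=P-Y$ and $\Omega=\operatorname{diag}(\omega_j)$. Both $P$ and $\lambda S/n$ lie between $0$ and $\lambda I$, so $\|N\|\le B-1$. Hence $0\preceq Z\preceq\Omega-I$, and $\omega_j\ge1$. Equation (2) gives the bound on $d_j$ and regularity. Moreover,
$$\omega_jK_\alpha u_j=u_j-K_\alpha\big(N-(B-\alpha)I\big)u_j$$
has norm at most $3B/\alpha$. Since $\|K_\alpha u_j\|\le1/\alpha$, this bounds $\omega_jk_j$.

Next we compare the solutions at $Y$ and at $Y'=Y-H$, marking the latter with primes. The map $Y\mapsto N$ is nonexpansive, so $\|N-N'\|_F\le\|H\|_F$. As $P-P'$ has zero diagonal, (1) gives
$$\langle P',Z\rangle+\langle P,Z'\rangle=\langle P-P',H\rangle-\|P-P'\|_F^2\le\tfrac14\|H\|_F^2 .$$
Both terms on the left are nonnegative. Since $P'Z'=0$,
$$\tfrac\lambda n(d_j-d_j')=(P'Z)_{jj}-\big(P'(N-N')\big)_{jj}.$$
By Cauchy–Schwarz, the squares of the two terms on the right are at most $\frac\lambda n(ZP'Z)_{jj}$ and $\frac{\lambda^2}n\|(N-N')u_j\|^2$. The relation $0\preceq Z\preceq\Omega$ implies $Z\Omega^{-1}Z\preceq Z$, so $\sum_j(ZP'Z)_{jj}/\omega_j\le\langle P',Z\rangle$. Therefore
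$$\sum_j\frac{(d_j-d_j')^2}{\omega_j}\le\Big(2+\frac1{2\lambda}\Big)n\|H\|_F^2. \tag{6}$$

Put $y=K_\alpha x$, and let a dot denote the derivative in $Y$ along $H$. The derivative of $\Gamma_\alpha x$ is
$$-\alpha K_\alpha\dot Ny-\alpha\sum_j\frac{\dot d_j}{\sqrt{\omega_j}}\,\sqrt{\omega_j}\,y_jK_\alpha u_j .$$
The map $H\mapsto\dot N$ has norm at most $1$, and $M\mapsto K_\alpha My$ has squared Hilbert–Schmidt norm at most $n\bar k\|y\|^2$. By (6), the map $H\mapsto(\dot d_j/\sqrt{\omega_j})_j$ has squared norm at most $Cn$. It is followed by a map of squared Hilbert–Schmidt norm $\sum_j\omega_jk_jy_j^2$. Combining these bounds with the factor $2/n$ from $\nabla$ proves (5). ∎

### B.2 The Near-Kernel Is Small

The next lemma uses the resolvent equation of Pastur (1972), made uniform over all diagonal matrices. It is a rigorous counterpart of the stability condition in cavity calculations for vector spin models.

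**Lemma B.2 (Diagonal Resolvent Bound).** There is $C_0$, depending only on $\mu$, such that for every fixed $\alpha\in(0,1]$,
$$\limsup_n\ \sup_{S\in\mathcal C}\ \mathbb E_S\,\frac1n\sum_j\omega_j(K_\alpha)_{jj}^2\le C_0 .$$

*Proof.* Implied constants in this proof may depend on $\alpha$. For a deterministic real diagonal matrix $D_0$, put
$$R=(D_0-W-\mathrm i\alpha I)^{-1},\qquad g=\tfrac1n\operatorname{tr}R,\qquad\xi_j=(WR)_{jj}-gR_{jj}.$$
Gaussian integration by parts gives $\mathbb E\xi_j=\frac1n\mathbb E(R^2)_{jj}$. The derivative of $R$ in $W$ along $H$ is $RHR$, and that of $g$ is $O(n^{-1/2}\|H\|_F)$. So the derivative of the vector $\xi$ has norm $O((1+\|W\|)\|H\|_F)$. Poincaré's inequality, applied to each coordinate, gives $\mathbb E\|\xi\|^2=O(1)$ uniformly in $D_0$.

On the convex set $\{\|W\|\le3\}$, the function $\|\xi\|$ is $O(1)$-Lipschitz. A Lipschitz extension of it has median $O(1)$, so concentration gives
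$$\Pr\big(\|W\|\le3,\ \|\xi\|>n^{1/4}\big)\le e^{-c_\alpha n^{3/2}}$$
for large $n$. Take a union bound over the $e^{O(n\log n)}$ diagonal matrices with entries in $n^{-1}\mathbb Z\cap[-n,n]$. Rounding to this grid changes $\xi$ by $O(n^{-1/2})$. Thus, with high probability, $\|W\|\le3$ and $\|\xi\|\le2n^{1/4}$ for all $\|D_0\|\le n$ simultaneously. This event does not depend on $S$, and on it Lemma B.1 allows the choice $D_0=D$.

The definition of $R$ gives $(d_j-\mathrm i\alpha-g)R_{jj}=1+\xi_j$. Multiply by $\overline{R_{jj}}$ and average. With $m_2=\frac1n\sum_j|R_{jj}|^2$,
$$\frac1n\sum_jd_j|R_{jj}|^2-(\mathrm i\alpha+g)m_2=\bar g+o(1).$$
The imaginary part reads $(\alpha+\operatorname{Im}g)m_2=\operatorname{Im}g+o(1)$. Since $\operatorname{Im}g\ge0$, we get $|g|^2\le m_2\le1+o(1)$. The real part now gives
$$\frac1n\sum_j\omega_j|R_{jj}|^2\le2+B+o(1)\le6+\lambda+o(1).$$

Let $\widetilde R=(Z-\mathrm i\alpha I)^{-1}$. Since $Z-(D-W)=P-\lambda S/n$, we have $\|\widetilde R-R\|_F\le2\lambda/\alpha^2$. As $\omega_j=O(\sqrt n)$, the last display also holds for $\widetilde R$. For $t\ge0$,
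$$\frac1{t+\alpha}\le\frac{t+\alpha}{t^2+\alpha^2}=(\operatorname{Re}+\operatorname{Im})\frac1{t-\mathrm i\alpha},$$
so $(K_\alpha)_{jj}^2\le2|\widetilde R_{jj}|^2$. The complementary event contributes $o(1)$ to the expectation, because $\omega_j(K_\alpha)_{jj}^2\le\omega_jk_j\le3B/\alpha^2$. We may take $C_0=12+\mu$. ∎

**Lemma B.3 (Choice of Scale).** Fix $\eta\in(0,1]$. For all large $n$ and every $S\in\mathcal C$,
$$\mathbb E_S\big(\tfrac1n\operatorname{tr}\Gamma_\eta\big)^2\le C\eta^2, \tag{7}$$
and some deterministic $\alpha=\alpha(n,S)\in(0,\eta]$ satisfies
$$\frac1n\sum_j\mathbb E_S\|\nabla(\Gamma_\alpha u_j)\|_{\rm HS}^2\le\eta. \tag{8}$$

*Proof.* Inequality (7) follows from Lemma B.2, Cauchy–Schwarz and $\omega_j\ge1$.

Sum (5) over the standard basis and use $\bar k^2\le\frac1n\sum_jk_j^2$. This bounds the left side of (8) by $C\,\mathbb E_S\frac1n\sum_j\omega_j\alpha^2k_j^2$. Since $\alpha k_j\le(K_\alpha)_{jj}$ and $k_j=-\partial_\alpha(K_\alpha)_{jj}$,
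$$\int_{\alpha_0}^\eta\alpha^2k_j^2\,\frac{d\alpha}\alpha\le\tfrac12(K_{\alpha_0})_{jj}^2 .$$
By Lemma B.2, for fixed $\alpha_0$ and large $n$, our bound therefore has integral at most $C$ against $d\alpha/\alpha$ on $[\alpha_0,\eta]$. This constant does not depend on $\alpha_0$. Choose $\alpha_0$ with $\log(\eta/\alpha_0)>C/\eta$. ∎

### B.3 Flat Vectors in the Near-Kernel

We add weak side information to the synchronization model, a device also used by Deshpande et al. (2015). Let $\tilde x=x+t^{-1/2}g$, where $g\sim\mathcal N(0,I)$ is independent of $(x,A)$. Let $\mathcal O$ consist of $A$, $\tilde x$ and any independent auxiliary randomness.

**Lemma B.4 (Weak Side Information).** If $s$ satisfies (4), then
$$\lim_{t\downarrow0}\ \limsup_n\ \sup_w\ \mathbb E\Big(\frac{\langle w,x\rangle}{\sqrt n}-\sqrt{q(s)}\Big)_+=0,$$
where $w$ ranges over $\mathcal O$-measurable vectors with $\|w\|\le1$.

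*Proof.* Write $q=q(s)$. Let $\varrho$ now be the overlap of $x$ with a posterior sample given $\mathcal O$, and put $m_t(s)=\mathbb E\varrho^2$. Let $m_0(s)$ be the same quantity without side information. Since $1-m_t(s)$ is the normalized Bayes error for $xx^\top$, the function $m_t$ is nondecreasing and $m_t\ge m_0$.

At every signal strength,
$$\mathsf I(x;A)-\mathsf I(x;A\mid\tilde x)=\mathsf I(A;\tilde x)\le\mathsf I(x;\tilde x)\le nt/2 .$$
The I-MMSE identity gives $\int_0^\infty(m_t-m_0)\le2t$. Restrict the integral to $[s,s+\sqrt t]$. By monotonicity, (4) and continuity of $q$,
$$\limsup_n\mathbb E\varrho^2\le q(s+\sqrt t)^2+2\sqrt t .$$

Let $\bar x$ and $\Sigma$ be the posterior mean and covariance given $\mathcal O$. Then
$$\mathbb E\varrho=\tfrac1n\mathbb E\|\bar x\|^2=1-\tfrac1n\mathbb E\|x-\bar x\|^2 .$$
We claim that $\liminf_n\mathbb E\varrho\ge q$. This is clear if $q=0$. Otherwise, draw $\ell$ independent samples from the posterior given $A$ alone. By (4), their overlaps with each other and with $x$ tend to $q$ in absolute value. Multiply each sample by the sign of its inner product with $\tilde x$. With high probability this makes its overlap with $x$ positive, since the sample is independent of $g$. The average $\hat x$ of the signed samples satisfies $\frac1n\mathbb E\|x-\hat x\|^2\le1-q+1/\ell+o(1)$. Optimality of $\bar x$ and $\ell\to\infty$ prove the claim.

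The two moment bounds give $\lim_{t\downarrow0}\limsup_n\mathbb E(\varrho-q)^2=0$. Now $\mathbb E[\varrho\mid\mathcal O]=\|\bar x\|^2/n$ and $\mathbb E[\varrho^2\mid\mathcal O]=\|\Sigma+\bar x\bar x^\top\|_F^2/n^2$. Hence $\|\Sigma\|_F^2/n^2\le\operatorname{Var}(\varrho\mid\mathcal O)$. The expectation in the lemma is at most
$$\mathbb E\Big|\frac{\|\bar x\|}{\sqrt n}-\sqrt q\Big|+\mathbb E\sqrt{\frac{\|\Sigma\|}n}\le2\big(\mathbb E(\varrho-q)^2\big)^{1/4}.\qquad∎$$

**Lemma B.5 (Overlap with the Near-Kernel).**
$$\lim_{\beta\downarrow0}\ \limsup_n\ \sup_{S\in\mathcal C,\ h\text{ flat}}\mathbb E_S\big(\|\Gamma_\beta h\|-\sqrt{q_*}\big)_+^2=0 .$$

*Proof.* Fix $s>\mu^2/4$ satisfying (4), and write $q=q(s)$. For large $n$, the numbers $\theta_{jk}=\lambda S_{jk}/\sqrt s$ lie in $[-1,1]$. From $A$ and fresh standard normals $g'_{jk}$, form the symmetric matrix
$$\widetilde Y_{jk}=\frac{\theta_{jk}A_{jk}+\sqrt{1-\theta_{jk}^2}\,g'_{jk}}{\sqrt n}\quad(j<k),\qquad\widetilde Y_{jj}=\frac\lambda n+\sqrt{\frac2n}\,g'_{jj}.$$
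With $J=\operatorname{diag}(x)$, the matrix $J\widetilde YJ$ has law $\Pr_S$. Put $\widetilde\Gamma=\Gamma_\beta(\widetilde Y)$ and $y=h\circ x$, where $\circ$ is the entrywise product. By equivariance, $a=\|\widetilde\Gamma y\|\le1$ has the law of $\|\Gamma_\beta h\|$.

The vector $\hat y=\widetilde\Gamma(h\circ\tilde x)$ is $\mathcal O$-measurable. Let $e=\|\hat y-\widetilde\Gamma y\|$. Since $g$ is independent of $\widetilde\Gamma$, flatness and (7) give
$$\mathbb Ee^2\le\frac1{tn}\mathbb E\operatorname{tr}\widetilde\Gamma^2\le\frac{C\beta}t .$$
Let $\xi=(\langle\hat y,y\rangle/\|\hat y\|-\sqrt q)_+$, with $0/0=0$. Lemma B.4 bounds $\mathbb E\xi$, because $w=\sqrt n\,(h\circ\hat y)/\|\hat y\|$ has norm at most one. Using $\widetilde\Gamma^2\preceq\widetilde\Gamma$ and $\sqrt q+\xi\le1$,
$$a^2\le\langle\widetilde\Gamma y,y\rangle\le(a+e)(\sqrt q+\xi)+e\le a\sqrt q+\xi+2e .$$
Thus $(a-\sqrt q)_+^2\le\xi+2e$. The bounds on $\mathbb E\xi$ and $\mathbb Ee$ are uniform in $S$ and $h$. Let $n\to\infty$, $\beta\downarrow0$, $t\downarrow0$ and $s\downarrow\mu^2/4$, in this order. ∎

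### B.4 Decomposition of a Record Change

Let $\mathsf L_j\subset\mathsf S^n$ be the subspace of matrices supported on row and column $j$. Let $Y_{-j}$ denote the remaining entries of $Y$, and let $\nabla_j$ be the derivative along $\mathsf L_j$.

**Proposition B.6 (Decomposition at a Typical Row).** Fix $\eta>0$. For all large $n$, every $S\in\mathcal C$ and every flat $h$, there are a deterministic index $j$ and regular fields $V,T,U$ with $u_j\odot h=V+T+U$ such that:

1. at every $Y$, $P(Y+tV(Y))=P(Y)$ for all sufficiently small $|t|$;
2. $T$ takes values in $\mathsf L_j$, depends only on $Y_{-j}$, and satisfies $\|T\|_F\le\sqrt{q_*}$;
3. $\|U\|_S^2:=\mathbb E_S\|U\|_F^2+\mathbb E_S(\nabla_S^*U)^2\le\eta^2$.

*Proof.* Fix $\beta,\eta'\in(0,1]$, and take $\alpha\le\eta'$ from Lemma B.3 applied with $\eta'$. Put
$$c=\Gamma_\beta h,\qquad b=h-c,\qquad r_j=\Gamma_\alpha u_j,\qquad F_j=u_j\odot c .$$
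Then $\|b\|,\|c\|\le1$, and Lemma B.1 gives $\|\nabla c\|_{\rm HS}^2\le CB/\beta^2$. Let $T_j$ be the projection of $\mathbb E_S[F_j\mid Y_{-j}]$ onto the Frobenius ball of radius $\sqrt{q_*}$. Define
$$V_j=(u_j-r_j)\odot b,\qquad U_j=r_j\odot b+(F_j-T_j).$$
These fields are regular, $V_j+T_j+U_j=u_j\odot h$, and property 2 holds.

Since $I-\Gamma_\alpha=ZK_\alpha$, and likewise for $\beta$, both $u_j-r_j$ and $b$ lie in the range of $Z$. So $Z-tV_j\succeq0$ for small $|t|$, and $(Z-tV_j)P=0$. Condition (1) then holds at $Y+tV_j$ with the same $P$ and $D$. This proves property 1.

For property 3, we bound the two parts of $U_j$ on average over $j$. By (3),
$$\|r_j\odot b\|_S^2\le4\,\mathbb E_S\Big[\|r_j\|^2+\|\nabla r_j\|_{\rm HS}^2+\|r_j\|^2\|\nabla c\|_{\rm HS}^2\Big].$$
We have $\sum_j\|r_j\|^2\le\operatorname{tr}\Gamma_{\eta'}$. By (7), (8) and Cauchy–Schwarz, the average over $j$ is at most $C\eta'/\beta^2$.

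The field $F_j-T_j$ takes values in $\mathsf L_j$, so its divergence involves only $\nabla_j$. Applying (3) conditionally on $Y_{-j}$ gives
$$\|F_j-T_j\|_S^2\le2\,\mathbb E_S\|F_j-T_j\|_F^2+\mathbb E_S\|\nabla_jF_j\|_{\rm HS}^2 .$$
The conditional Poincaré and Jensen inequalities give
$$\mathbb E_S\|F_j-T_j\|_F^2\le\mathbb E_S\|\nabla_jF_j\|_{\rm HS}^2+\mathbb E_S\big(\|F_j\|_F-\sqrt{q_*}\big)_+^2 .$$
Here $\|F_j\|_F\le\|c\|+|c_j|$ and $\|\nabla_jF_j\|_{\rm HS}^2\le2\|\nabla_jc\|_{\rm HS}^2$. Each independent entry of $\Xi$ belongs to at most two rows, so $\sum_j\|\nabla_jc\|_{\rm HS}^2\le2\|\nabla c\|_{\rm HS}^2$. Also $\sum_jc_j^2\le1$. Altogether,
$$\frac1n\sum_j\|U_j\|_S^2\le C\Big[\mathbb E_S\big(\|\Gamma_\beta h\|-\sqrt{q_*}\big)_+^2+\frac{\eta'+1/n}{\beta^2}\Big].$$
Choose $\beta$ by Lemma B.5, then $\eta'$ small, then $n$ large. The average is at most $\eta^2$, so some $j$ satisfies property 3. ∎

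### B.5 Proof of Theorem 3.1

Let $S^0,S^1$ be the Gram matrices of datasets that differ in record $i$. The vector $h=(S^1-S^0)u_i/(2\sqrt n)$ is flat, and $S^1-S^0=2\sqrt{2n}\,u_i\odot h$. The matrices $S^t=(1-t)S^0+tS^1$ lie in $\mathcal C$ for $t\in[0,1]$.

Let $f$ be a Lipschitz test with values in $[0,1]$, and put $p(t)=\mathbb E_{S^t}f(P)$. Differentiating the Gaussian density gives
$$p'(t)=2\lambda\,\mathbb E_{S^t}\big[f(P)\langle\Xi,u_i\odot h\rangle\big].$$

**Moving to a typical row.** Fix $t$ and $\eta>0$. Apply Proposition B.6 to $S=S^t$ and $h$, obtaining $j,V,T,U$. Let $\pi$ exchange the indices $i$ and $j$, and let $S^\pi,h^\pi,f^\pi$ be the relabeled objects. By equivariance, $p(t)=\mathbb E_{S^\pi}f^\pi(P)$ and
$$\frac{p'(t)}{2\lambda}=\mathbb E_{S^\pi}\Big[f^\pi(P)\,\nabla^*_{S^\pi}\big(V+T+U+u_j\odot(h^\pi-h)\big)\Big]. \tag{9}$$

**The four terms.** The term with $V$ vanishes by (3) and property 1. The last term is $O(n^{-1/2})$, since $\|h^\pi-h\|\le\sqrt{8/n}$.

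For the term with $U$, put $M=\lambda(S^\pi-S)/\sqrt{2n}$. The matrices $S^\pi$ and $S$ differ only in two rows and columns, so $\|M\|_F^2\le8\lambda^2$. The likelihood ratio $d\Pr_{S^\pi}/d\Pr_S$ has second moment $e^{\|M\|_F^2}\le C$. Also $\nabla^*_{S^\pi}U=\nabla^*_SU-\langle M,U\rangle$. By Cauchy–Schwarz, this term is at most $C\|U\|_S\le C\eta$.

For the term with $T$, property 2 gives $\nabla^*_{S^\pi}T=\langle\Xi,T\rangle$ under $\Pr_{S^\pi}$. Given $Y_{-j}$, this is a centered Gaussian with variance at most $q_*$. Let $\chi(p)=\varphi(\Phi^{-1}(p))$, which is concave. If $\zeta$ is standard normal and $F\in[0,1]$ has mean $p$, then $\mathbb E[F\zeta]\le\chi(p)$, since the extremal $F$ is the indicator of an upper tail. Apply this conditionally and then use Jensen's inequality. The term is at most $\sqrt{q_*}\,\chi(p(t))$.

**Integration.** Put $\nu=\mu\sqrt{q_*}$. Since $\eta$ was arbitrary and $2\lambda\to\mu$, (9) gives
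$$p'(t)\le\nu\chi(p(t))+\eta_n ,$$
where $\eta_n\to0$ does not depend on $t$, $f$ or the datasets. If $\nu=0$, integrating gives the required inequality.

Otherwise, fix $a\in(0,1/2)$ and put $\tilde p=a+(1-2a)p$. Concavity gives $\chi(\tilde p)\ge(1-2a)\chi(p)+2a\chi(1/2)$. So for large $n$ we have $\tilde p'\le\nu\chi(\tilde p)$, that is, $(\Phi^{-1}\circ\tilde p)'\le\nu$. Hence $\tilde p(1)\le\Psi_\nu(\tilde p(0))$. Since $|\tilde p-p|\le a$, $\Psi_\nu$ is uniformly continuous and $a$ is arbitrary,
$$p(1)\le\Psi_\nu(p(0))+o(1).$$

The error does not depend on the Lipschitz constant of $f$. Approximation in $L^1$ under the two output laws extends the inequality to all measurable tests. ∎

## Appendix C: Proofs for the Record-Level Lower Bound

Throughout, let
$$S=\mathbf1\mathbf1^\top,\qquad J=\operatorname{diag}(-1,1,\dots,1),\qquad S'=JSJ,\qquad h=\mathbf1/\sqrt n .$$
Under $S$ we have $Y=W+\lambda hh^\top$. The law of $P$ under $S'$ equals the law of $JPJ$ under $S$. Probabilities refer to $S$ unless marked otherwise. Suppose that the release is asymptotically $\nu$-GDP.

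### C.1 The Square-Root Bound

**Lemma C.1 (Signal Surviving the Projection).** Let $\mu>2$ and $\gamma=(\lambda-1)^2/\lambda$. With high probability,
$$h^\top Ph\ge\frac{\gamma^2}{72(\lambda-1)},\qquad\frac{(h^\top Ph)^2}{\|Ph\|^2}\ge\frac{1-1/\lambda}6 .$$

*Proof.* The trace is constant on $(\lambda/n)\mathcal C$, so $P$ maximizes
$$\mathcal J(M)=\langle Y-2I,M\rangle-\tfrac12\|M\|_F^2$$
on that set. We bound the maximum from below by rescaling a matrix built from top eigenvectors, in the manner of Montanari & Sen (2016).

Let $z$ be a top eigenvector of $Y$ with $\|z\|^2=n$. Its eigenvalue is $2+\gamma+o_P(1)$. By invariance under rotations fixing $h$, its component orthogonal to $h$ has a uniform direction. So the empirical moments of its entries are, up to $o_P(1)$, those of $a+\sqrt{1-a^2}\,\zeta$, where $a=\langle h,z\rangle/\sqrt n$ and $\zeta\sim\mathcal N(0,1)$. In particular,
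$$\tfrac1n\textstyle\sum_jz_j^4\le3+o_P(1),\qquad\tfrac1n\sum_jz_j^6\le15+o_P(1).$$

Let $X_0$ be $n/\ell$ times the projector onto the top $\ell=\lfloor\sqrt n\rfloor$ eigenvectors of $W$. Its range is uniformly distributed, so chi-square tail bounds give $\max_j|(X_0)_{jj}-1|=o_P(1)$. Also $\|X_0\|_F=o(n)$. Put
$$\tau=\frac\gamma{10\lambda},\qquad Q=\operatorname{diag}\big((\tau z_j^2+(X_0)_{jj})^{-1/2}\big),\qquad X=Q(\tau zz^\top+X_0)Q\in\mathcal C .$$
Up to errors that are $o_P(1)$ uniformly in $j$, we have $1-\tau z_j^2\le Q_{jj}^2\le1$ and $|1-Q_{jj}|\le\tau z_j^2/2$. Thus $\|X\|_F/n\le\tau+o_P(1)$.

The matrix $\lambda_{\max}(Y)I-Y$ is positive semidefinite, annihilates $z$, and has norm at most $4+\gamma+o_P(1)$. Its quadratic form at $Qz$ equals that at $Qz-z$. Hence
$$\tfrac1n(Qz)^\top(Y-2I)Qz\ge\gamma(1-3\tau)-\tfrac{15}4(4+\gamma)\tau^2-o_P(1).$$

Next let $L=\lambda_{\max}(W)I-W$. The semicircle law gives $\langle L,X_0\rangle=o_P(n)$, and $\|L\|=4+o_P(1)$. Therefore
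$$\|L^{1/2}QX_0^{1/2}\|_F\le o_P(\sqrt n)+\|L\|^{1/2}\|(Q-I)X_0^{1/2}\|_F\le\big(\sqrt3\,\tau+o_P(1)\big)\sqrt n .$$
As $Y\succeq W$, this gives $\frac1n\langle Y-2I,QX_0Q\rangle\ge-3\tau^2-o_P(1)$.

Since $\tau\le\min\{1,\gamma\}/10$, these estimates yield
$$\mathcal J(P)\ge\mathcal J\big(\tfrac\lambda nX\big)\ge\lambda\tau\Big[\gamma(1-3\tau)-\tfrac{15}4(4+\gamma)\tau^2-3\tau-\tfrac{\lambda\tau}2\Big]-o_P(1)\ge0.016\,\gamma^2-o_P(1).$$
On the other hand, $\lambda_{\max}(W+hh^\top)\to2$ gives $\langle Y-2I,P\rangle\le(\lambda-1)h^\top Ph+o_P(1)$. So, with high probability,
$$(\lambda-1)\,h^\top Ph\ge\frac{\gamma^2}{72}+\frac{\|P\|^2}2\ge\frac{\gamma\|P\|}6 .$$
Both claims follow, using $\|Ph\|^2\le\|P\|\,h^\top Ph$. ∎

*Proof of the first bound in Theorem 3.2.* Put $\rho^2=(1-2/\mu)/6$, and consider the statistic
$$\psi(P)=\sqrt n\,(Ph)_1/\|Ph\|,$$
with $0/0=0$. The coordinates of $Ph$ are exchangeable. Hence $\mathbb E\psi^2\le1$, and Lemma C.1 gives
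$$\mathbb E\psi=\mathbb E\big[h^\top Ph/\|Ph\|\big]\ge\rho-o(1).$$

We have $Jh=h-2u_1/\sqrt n$, $P_{11}=\lambda/n$ and $\|Pu_1\|\le\lambda/\sqrt n$. By Lemma C.1, $\|Ph\|$ is bounded away from zero with high probability. It follows that $\psi(JPJ)=-\psi(P)+o_P(1)$.

Along a subsequence, $\psi$ thus converges in law to some $\psi_\infty$ under $S$, and to $-\psi_\infty$ under $S'$. The second-moment bound gives $\mathbb E\psi_\infty^2\le1$ and $\mathbb E\psi_\infty\ge\rho$. The two limit laws satisfy the $\nu$-GDP inequality for continuous tests, and hence for all tests.

By Blackwell's theorem, one kernel produces these laws from $\mathcal N(\pm\nu/2,1)$. Let $\kappa(y)$ be the mean of that kernel at $y$, and draw $y$ from the equal mixture of the two normals. Then $\mathbb E\kappa(y)^2\le1$ and $\mathbb E\psi_\infty=\mathbb E[\kappa(y)\tanh(\nu y/2)]$. By Cauchy–Schwarz,
$$\rho^2\le\frac{\nu^2}4\Big(1+\frac{\nu^2}4\Big).$$
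Since $\rho^2\le1/6$, this forces $\nu^2\ge3\rho^2=(\mu-2)/(2\mu)$. ∎

### C.2 The Linear Bound

*Proof of the second bound in Theorem 3.2.* We may assume $\mu>40$, so that $\lambda>20$. Let $m=\widehat S\mathbf1/n\in[-1,1]^n$, and let $\bar m$ be the average of its entries. The test is the event
$$\mathcal A=\{m_1\le-1+10/\lambda\}.$$

**Power under $S'$.** Let $M=P-\lambda hh^\top$. The variational inequality for projections gives $\|M\|_F^2\le\langle W,M\rangle$. The matrix $M$ has trace zero and at most one negative eigenvalue, so its nuclear norm is at most $2\|M\|_F$. Hence
$$\lambda(1-\bar m)=-h^\top Mh\le\|M\|_F\le2\|W\|. \tag{10}$$
By exchangeability, $\mathbb E(1-m_1)\le(4+o(1))/\lambda$. Conjugation by $J$ changes $m_1$ to $2/n-m_1$. Markov's inequality gives $\Pr_{S'}(\mathcal A)\ge1/2$ for large $n$.

**Size under $S$.** Let $w$ be the first column of $W$ with its first entry set to zero. Put $a=Z_{11}=d_1-W_{11}\ge0$. By (1), $Zm=0$, and the first coordinate of this identity reads
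$$\langle w,m\rangle=am_1+(Pm)_1-\lambda\bar m .$$
Since $|\widehat S_{1k}|\le1$, we have $(Pm)_1\le\lambda m_1+\lambda(1-\bar m)$. With (10), this gives
$$\langle w,m\rangle\le(a+\lambda)m_1-\lambda+4\|W\|. \tag{11}$$
Similarly, $(Z\widehat S)_{11}=0$ gives
$$\langle w,\widehat Su_1\rangle=a+\frac\lambda n\sum_k\widehat S_{1k}(\widehat S_{1k}-1)\le a+2\lambda .$$

We now use a leave-one-out comparison, a standard tool in synchronization (Zhong & Boumal, 2018). Let $\widehat S^\circ$ and $m^\circ$ be computed from $Y-wu_1^\top-u_1w^\top$, which is independent of $w$. Given that matrix, the variables
$$\zeta_1=\langle w,m^\circ\rangle,\qquad\zeta_2=\langle w,\widehat S^\circ u_1\rangle$$
are centered Gaussians of variance at most one. Firm nonexpansiveness of the projection gives
$$\|m-m^\circ\|^2\le\frac1n\|\widehat S-\widehat S^\circ\|_F^2\le\frac2\lambda\big\langle w,(\widehat S-\widehat S^\circ)u_1\big\rangle\le\frac2\lambda(a+2\lambda-\zeta_2).$$

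Suppose that $\mathcal A$ occurs, $\zeta_2\ge-2\lambda$ and $\|W\|\le5/2$. Then $\|w\|\le5/2$ and
$$\|m-m^\circ\|\le\sqrt{8+2a/\lambda}\le3+\frac a{3\lambda}.$$
Also $(a+\lambda)m_1\le-a/2-\lambda+10$. By (11),
$$\zeta_1\le-\frac a2-2\lambda+20+\frac52\Big(3+\frac a{3\lambda}\Big)\le28-2\lambda .$$
Since $2\lambda\ge\mu$, we conclude that
$$\Pr_S(\mathcal A)\le\Phi(28-\mu)+\Phi(-\mu)+o(1)\le\Phi(29-\mu)+o(1).$$
Definition 2.1 now requires $1/2\le\Phi(29-\mu+\nu)$. Hence $\nu\ge\mu-29\ge\mu-40$. ∎

### C.3 Proof of Corollary 3.3

Theorems 3.1 and 3.2 show that $\nu_{\rm R}(\mu)=0$ exactly when $\mu\le2$. This is part 1.

For part 2, sign equivariance reduces the claim to $x=\mathbf1$. If $\mu\le2$, the output laws under $S$ and $S'$ are at total variation distance $o(1)$, while $\mathbb E_S\widehat S_{12}=-\mathbb E_{S'}\widehat S_{12}$. So $\mathbb E_S\widehat S_{12}\to0$, and exchangeability gives the claim. If $\mu>2$, apply Lemma C.1 to $n^{-2}\langle\widehat S,S\rangle=h^\top Ph/\lambda\ge0$.

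Part 3 follows from Theorem 3.1, because $q(s)\to0$ as $s\downarrow1$. ∎

## Appendix D: Proof for Gram Adjacency

*Proof of Theorem 3.4.* Post-processing gives $\nu_{\rm O}\le\mu$, so it remains to construct a pair of datasets and a test.

Split the records into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $S_0$ equal $1$ within groups and $0$ across them. Let $H$ be zero within groups and a positive constant across them, with $\|H\|_F=1$. For $0\le t\le n/2$, the matrix $S_t=S_0+tH$ is the Gram matrix of embeddings taking two values in $\mathbb R^2$.

For every $S\in\mathcal C$, the variational inequality gives
$$\|\widehat S-S\|_F^2\le\sigma\langle\Xi,\widehat S-S\rangle\le2n\sigma\|\Xi\| .$$
Since $\sigma=o(\sqrt n)$ and $\mathbb E\|\Xi\|=O(\sqrt n)$, we get $\mathbb E\|\widehat S-S\|_F=o(n)$ uniformly in $S$.

Define the $1$-Lipschitz function $f(M)=\langle\mathsf{proj}_{\mathcal C}(M),H\rangle$, and let $\partial f$ be its gradient. The smooth function $F(t)=\mathbb Ef(S_t+\sigma\Xi)$ satisfies $|F(t)-t|=o(n)$ on $[0,n/2]$. By the mean value theorem, some $t\in[0,n/4]$ has
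$$\mathbb E\langle\partial f(S_t+\sigma\Xi),H\rangle=F'(t)=1-o(1).$$
As $\|\partial f\|_F\le1$, it follows that $\mathbb E\|\partial f(S_t+\sigma\Xi)-H\|_F^2\to0$. By Poincaré's inequality, there are constants $c_n$ such that
$$\frac{f(M)-\langle M,H\rangle-c_n}\sigma\to0$$
in probability for $M=S_t+\sigma\Xi$. The same holds for $M=S_{t+\Delta_{\mathsf G}}+\sigma\Xi$, because the likelihood ratio between the two laws has second moment $e^{\mu^2}$.

For large $n$ we have $t+\Delta_{\mathsf G}\le n/2$, so $S_t$ and $S_{t+\Delta_{\mathsf G}}$ are adjacent Gram matrices. Under them, $\langle M,H\rangle$ has laws $\mathcal N(t,\sigma^2)$ and $\mathcal N(t+\mu\sigma,\sigma^2)$. The event
$$\{\langle\widehat S,H\rangle>c_n+t+\Delta_{\mathsf G}/2\}$$
therefore has limiting probabilities $\Phi(-\mu/2)$ and $\Phi(\mu/2)$. This forces $\nu_{\rm O}\ge\mu$. ∎
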